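# Joint Beamforming and Admission Control Under a Total Power Budget: A Tight One-Half Guarantee for SINR Targets of at Least 0 dB

Claude

*Autonomous unpublished manuscript*

**Abstract**

Admission control for interfering single-antenna links has no constant-factor approximation unless P = NP. We determine what happens when linear beamformers may also be chosen, subject to one total power budget. For arbitrary channel vectors and arbitrary signal to interference plus noise ratio (SINR) targets of at least 0 dB, we give a deterministic polynomial-time deflation algorithm that supports at least $\lfloor \mathrm{OPT}/2\rfloor$ links. It violates neither the targets nor the budget. We prove that the constant $1/2$ cannot be increased for this class of instances unless P = NP. More generally, fix a rational $t>0$ and suppose that all targets are at least $t$. With $t$ times the power available to the optimum, the best fraction achievable in polynomial time is $t/(1+t)$, up to rounding, unless P = NP. We also obtain a constant fraction, up to an additive constant, for a common target of any size.

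**Index Terms**

Admission control, beamforming, convex approximation, deflation, hardness of approximation.

## I. Introduction

When a wireless network cannot meet all of its SINR targets, it must decide which links to serve and how much power to spend on them. Liu, Dai, and Luo [1] treat this as a two-stage problem: support as many links as possible, and then use as little total power as possible. Their algorithm alternates between a linear program and the removal of a link. It is nearly optimal in simulations. As they point out, however, the problem contains maximum independent set [2], which rules out a constant worst-case guarantee.

The deflation approach of [1], [2] originated in a problem with more variables, in which a multi-antenna transmitter also designs its beams [3]. The same problem arises from the network of [1] if its transmitters cooperate and pool their power. Once the beams are fixed, it is an instance of single-antenna power and admission control. One might therefore expect it to be just as hard to approximate.

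We show that it is much easier. For targets of at least 0 dB, convex approximation followed by deflation supports half of the optimum, rounded down, on every channel. No polynomial-time method guarantees a larger fraction unless P = NP.

### A. Related Work

Matskani, Sidiropoulos, Luo, and Tassiulas [3] proved that joint beamforming and admission control is NP-hard and proposed convex approximation heuristics. Later deflation methods use non-convex sparsity penalties for single-antenna links [4] or treat coordinated multicell beamforming [5]. Semi-orthogonal user selection has asymptotic sum-rate guarantees under Rayleigh fading [6]. Worst-case ratios are known for different problems, including user grouping for virtual beamforming [7] and single-antenna links with metric path loss [8]. We are not aware of a previous constant-factor guarantee for the problem of [3] with arbitrary channels.

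Our algorithm builds on uplink-downlink duality [9] and on the convexity of sum mean square error (MSE) minimization [10]. The averaging argument in its rounding step is the proportional volume sampling argument of Nikolov, Singh, and Tantipongpipat [11], derandomized in the manner of [12]. What is new is the comparison with the admission optimum over all linear beamformers.

Our hardness proof uses a set system of the type introduced by Feige [13]. Its analysis is in the spirit of the Poisson-type bounds for concave coverage in [14]. The random-matrix identities are obtained by the method of Pastur and Vasilchuk [15], and related fixed-point equations appear in [16]. The resulting bound is the power formula of Tse and Hanly for random spreading [17]. The reduction shows that this random-channel performance cannot be beaten efficiently, even when a full set of orthogonal channels is present among the candidates.

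### B. Our Contribution

Let $\mathrm{OPT}(P)$ be the largest number of links supportable with total power $P$.

- If all targets are at least $t>0$, then $\lfloor \frac{t}{1+t}\mathrm{OPT}(P)\rfloor$ links can be supported with power $tP$ in polynomial time (Theorem 1 and Corollary 1). The case $t=1$ gives the one-half guarantee.
- For every fixed rational $t$ and common target $\gamma$, it is NP-hard to guarantee a fraction above $t/(1+\tau t)$ with power $tP$, where $\tau=\gamma/(1+\gamma)$ (Theorem 2). Letting $\gamma$ grow shows that the first result is tight for every $t$ (Corollary 2).
- For a common target of any size, at least $\mathrm{OPT}(P)/5-2$ links can be supported with power $P$ in polynomial time (Proposition 1).

All results are worst-case statements, and we report no simulations.

### C. Notations

We write $\mathcal K=\{1,\dots,K\}$. Vectors and matrices are bold, and $(\cdot)^H$ is the conjugate transpose. The principal submatrix of $\mathbf G$ indexed by $\mathcal S$ is $\mathbf G_{\mathcal S}$, with $\det\mathbf G_\emptyset=1$. We put $\mathbf y^{\mathcal S}=\prod_{k\in\mathcal S}y_k$. Input numbers have rational real and imaginary parts, and running times refer to their bit length.

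## II. Problem Formulation

There are $N$ cooperating transmit antennas and $K$ single-antenna receivers. Link $k$ has channel $\mathbf h_k\in\mathbb C^N\setminus\{\mathbf 0\}$, noise power $\eta_k>0$, and target $\gamma_k>0$. Both $N$ and $K$ are part of the input. Put $\gamma_{\min}=\min_k\gamma_k$.

A set $\mathcal S\subseteq\mathcal K$ is *supported with power $P$* if there are directions $\mathbf u_k\in\mathbb C^N$ and numbers $p_k\ge0$ such that

$$
\frac{p_k|\mathbf h_k^H\mathbf u_k|^2}{\eta_k+\sum_{j\in\mathcal S\setminus\{k\}}p_j|\mathbf h_k^H\mathbf u_j|^2}\ge\gamma_k\quad(k\in\mathcal S),\qquad \sum_{k\in\mathcal S}p_k\|\mathbf u_k\|^2\le P. \tag{1}
$$

Let $P^*(n)$ be the least power that supports some $n$ links, with $P^*(n)=\infty$ if there is none. The first stage asks for

$$\mathrm{OPT}(P)=\max\{n:P^*(n)\le P\},$$

and the second stage asks for $P^*(\mathrm{OPT}(P))$.

This model differs from that of [1] in having adjustable beams and a pooled budget. Neither change suffices alone, as two standard constructions from a graph on $\mathcal K$ show.

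- *A pooled budget without beamforming.* Take unit direct gains, noises, and targets. Let the cross gain be one between adjacent links and zero otherwise, and let the budget be $K$.
- *Beamforming with per-link budgets.* Consider an uplink with a joint linear receiver and unit noise. Let $\mathbf h_k$ indicate the edges at vertex $k$ together with one private coordinate, and give link $k$ the budget $\gamma_k/\|\mathbf h_k\|^2$. It can reach its target only if $\mathbf h_k$ is orthogonal to every other active channel.

In both cases the supportable sets are exactly the independent sets. Approximation within $K^{1-\epsilon}$ is therefore NP-hard [18].

## III. A Determinantal Deflation Algorithm

### A. Uplink Reformulation

We first recall uplink-downlink duality, which plays the role of the balancing lemma in [1].

**Lemma 1 (Duality [9]):** Fix $\mathcal S$ and nonzero directions $\mathbf u_k$, $k\in\mathcal S$. Then (1) has a solution $\mathbf p\ge\mathbf 0$ if and only if there is $\mathbf q\ge\mathbf 0$ with $\sum_{k\in\mathcal S}\eta_kq_k\le P$ and

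$$
\frac{q_k|\mathbf h_k^H\mathbf u_k|^2}{\|\mathbf u_k\|^2+\sum_{j\in\mathcal S\setminus\{k\}}q_j|\mathbf h_j^H\mathbf u_k|^2}\ge\gamma_k\quad(k\in\mathcal S). \tag{2}
$$

*Proof:* Put $a_{kk}=|\mathbf h_k^H\mathbf u_k|^2/\gamma_k$, $a_{kj}=-|\mathbf h_k^H\mathbf u_j|^2$ for $j\ne k$, and $b_k=\|\mathbf u_k\|^2$. The two SINR systems are $\mathbf A\mathbf p\ge\boldsymbol\eta$ and $\mathbf A^T\mathbf q\ge\mathbf b$. If either has a nonnegative solution, then $\mathbf A$ is a nonsingular M-matrix, so $\mathbf A^{-1}\ge\mathbf 0$. The least solutions are then $\mathbf A^{-1}\boldsymbol\eta$ and $\mathbf A^{-T}\mathbf b$. Both have cost $\mathbf b^T\mathbf A^{-1}\boldsymbol\eta$. ∎

For $\mathbf y\in\mathbb R_+^K$, define

$$
\mathbf M(\mathbf y)=\sum_ky_k\mathbf h_k\mathbf h_k^H,\qquad \mathbf R(\mathbf y)=(\mathbf I+\mathbf M(\mathbf y))^{-1},
$$

$$
s_k(\mathbf y)=y_k\mathbf h_k^H\Big(\mathbf I+\sum_{j\ne k}y_j\mathbf h_j\mathbf h_j^H\Big)^{-1}\mathbf h_k,\qquad
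\ell_k(\mathbf y)=y_k\mathbf h_k^H\mathbf R(\mathbf y)\mathbf h_k=\frac{s_k(\mathbf y)}{1+s_k(\mathbf y)}.
$$

The last equality is the Sherman–Morrison formula. Both $s_k$ and $\ell_k$ are nonincreasing in $y_j$ for $j\ne k$.

By the Cauchy–Schwarz inequality, the left side of (2) is at most $s_k(\mathbf q)$. Hence, if $\mathcal S$ is supported with power $P$, there is $\mathbf q\ge\mathbf 0$, vanishing outside $\mathcal S$, with

$$
\boldsymbol\eta^T\mathbf q\le P,\qquad s_k(\mathbf q)\ge\gamma_k\quad(k\in\mathcal S). \tag{3}
$$

### B. Convex Approximation

We replace the number of supported links by

$$
d(\mathbf y)=\sum_k\ell_k(\mathbf y)=N-\operatorname{tr}\mathbf R(\mathbf y).
$$

This function is concave, and $K-d(\mathbf y)$ is the uplink sum MSE. With $c_k=\gamma_k\eta_k$, consider the convex program

$$
Q(m)=\min\{\mathbf c^T\mathbf y:\ d(\mathbf y)\ge m,\ \mathbf y\ge\mathbf 0\}. \tag{4}
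$$

**Lemma 2:** If $n>m\ge1$ and $m/(n-m)\le\gamma_{\min}$, then $Q(m)\le\frac{m}{n-m}P^*(n)$.

*Proof:* Assume $P^*(n)<\infty$ and put $t=m/(n-m)$. Take $\mathbf q$ from (3) for an optimal set of $n$ links, and let $y_k=tq_k/\gamma_k$. Since $t\le\gamma_{\min}$, we have $\mathbf y\le\mathbf q$. Each of the $n$ links therefore satisfies

$$s_k(\mathbf y)\ge (t/\gamma_k)\,s_k(\mathbf q)\ge t.$$

Thus $d(\mathbf y)\ge nt/(1+t)=m$, while $\mathbf c^T\mathbf y=t\boldsymbol\eta^T\mathbf q\le tP^*(n)$. ∎

### C. The Deflation Algorithm

We next round (4) without any loss in cardinality or power. Let $\mathbf H=(\mathbf h_1,\dots,\mathbf h_K)$ and $\mathbf G=\mathbf H^H\mathbf H$. Suppose that $\det\mathbf G_{\mathcal S}>0$. Choose the zero-forcing directions, namely the columns of $(\mathbf h_k)_{k\in\mathcal S}\,\mathbf G_{\mathcal S}^{-1}$, and set $p_k=c_k$. This supports $\mathcal S$ with power

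$$
Z(\mathcal S)=\sum_{k\in\mathcal S}c_k\frac{\det\mathbf G_{\mathcal S\setminus\{k\}}}{\det\mathbf G_{\mathcal S}}. \tag{5}
$$

The rounding procedure maintains a set $\mathcal I$ of admitted links and a set $\mathcal J\supseteq\mathcal I$ of links not yet removed. Define

$$
\Phi(\mathcal I,\mathcal J)=\sum_{\mathcal S}\mathbf y^{\mathcal S}\det\mathbf G_{\mathcal S},\qquad
\Psi(\mathcal I,\mathcal J)=\sum_{\mathcal S}\mathbf y^{\mathcal S}\sum_{k\in\mathcal S}c_k\det\mathbf G_{\mathcal S\setminus\{k\}}, \tag{6}
$$

where both sums run over $\mathcal I\subseteq\mathcal S\subseteq\mathcal J$ with $|\mathcal S|=m$. Put $\delta=1/(K+1)$.

**Determinantal Deflation Algorithm** (input: $1\le m\le\operatorname{rank}\mathbf H$)

**Step 1.** Initialization: Choose any $m$ links with linearly independent channels, and let $P_0$ be their power (5). Form the budgets $P_j=P_0(1-\delta/(3K))^j$, stopping at the first one below $\min_kc_k/\|\mathbf h_k\|^2$.

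**Step 2.** Convex approximation: For each $j$, maximize $d(\mathbf y)$ over $\mathbf y\ge\mathbf 0$, $\mathbf c^T\mathbf y\le P_j$, to additive accuracy $\delta/3$. Among the solutions with $d(\mathbf y)>m-\delta$, keep the one for the smallest budget. If there is none, return the links of Step 1.

**Step 3.** Deflation: Start from $(\mathcal I,\mathcal J)=(\emptyset,\mathcal K)$. For $k=1,\dots,K$, either add $k$ to $\mathcal I$ or remove it from $\mathcal J$. Among the choices with $\Phi>0$, take one that minimizes $\Psi/\Phi$.

**Step 4.** Beamforming: Return $\mathcal I$ with its zero-forcing beams.

Denote the returned set by $\mathcal S_m$.

**Theorem 1:** The algorithm runs in deterministic polynomial time and returns $m$ links with $Z(\mathcal S_m)\le Q(m)$. Consequently, if $n>m\ge 1$, $m/(n-m)\le\gamma_{\min}$, and $P^*(n)<\infty$, then $m\le\operatorname{rank}\mathbf H$ and

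$$
Z(\mathcal S_m)\le\frac{m}{n-m}\,P^*(n). \tag{7}
$$

The proof is in Appendix A. The right side of (7) is an optimum over all linear beamformers, although the algorithm uses only zero forcing.

**Corollary 1:** Given $P>0$ and $0<t\le\gamma_{\min}$, one can support at least $\lfloor\frac{t}{1+t}\mathrm{OPT}(P)\rfloor$ links with power $tP$ in polynomial time.

*Proof:* Compute every $\mathcal S_m$ and return the largest one with $Z(\mathcal S_m)\le tP$, or the empty set if there is none. Let $n=\mathrm{OPT}(P)$ and $m=\lfloor tn/(1+t)\rfloor$. If $m\ge1$, then $m/(n-m)\le t$, so (7) applies. ∎

In particular, suppose that $\gamma_{\min}\ge1$ and $\mathrm{OPT}(P)\ge2$. Then one of the computed sets has $\lfloor\mathrm{OPT}(P)/2\rfloor$ links and uses no more than the optimal second-stage power.

Zero forcing is wasteful when the targets are small, because many links can then share one spatial dimension. For a common target this can be repaired. As in the linear program of [1], we impose the SINR constraints in the reverse direction, where they are convex.

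**Proposition 1:** If all links have the same target $\gamma>0$, then at least $\mathrm{OPT}(P)/5-2$ links can be supported with power $P$ in deterministic polynomial time.

The proof is in Appendix B.

## IV. Matching Hardness of Approximation

**Theorem 2:** Fix rational $\gamma,t,\epsilon_0>0$ and put $\tau=\gamma/(1+\gamma)$. Consider instances with $N$ antennas, unit-norm channels, unit noise, and common target $\gamma$. It is NP-hard to distinguish between the following cases:

- (Yes) Some $N$ channels are orthonormal, so that $\mathrm{OPT}(\gamma N)\ge N$.
- (No) $\mathrm{OPT}(t\gamma N)\le\left(\frac{t}{1+\tau t}+\epsilon_0\right)N$.

**Corollary 2:** Fix a rational $t>0$, a number $\rho>t/(1+t)$, and a constant $C$. Unless P = NP, no polynomial-time algorithm supports $\rho\,\mathrm{OPT}(P)-C$ links with power $tP$ on all instances with $\gamma_{\min}\ge t$.

*Proof:* Choose $\gamma\ge t$ large and $\epsilon_0$ small so that $t/(1+\tau t)+\epsilon_0<\rho$. For large $N$, such an algorithm separates the two cases of Theorem 2. In the reduction below, $N$ grows with the size of the instance being reduced. ∎

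### A. Generic Orthonormal Bases

The reduction starts from a set system. Each element becomes a block of antennas, and each set becomes a group of links whose channels form an orthonormal basis on the antennas of that set. A partition of the ground set then gives $N$ orthonormal channels.

The difficulty is that an algorithm may choose arbitrary links from many groups and give them arbitrary powers. The next lemma provides bases for which every bounded power allocation is described by one scalar per set.

**Lemma 3:** Fix positive integers $s,f$ and reals $B\ge1$, $\xi>0$. There are an integer $D$ and a deterministic polynomial-time procedure with the following property.

The input is a family $(A_v)$ of $s$-element subsets of a finite set $\Omega$, with each element in at most $f$ members. Put $L=sD$. For each $v$, the procedure outputs an orthonormal basis $(\mathbf h_k)_{k\in\mathcal K_v}$, with entries in $\mathbb Q+\mathrm i\mathbb Q$, of the coordinate subspace

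$$\mathbb C^{A_v\times\{1,\dots,D\}}\subseteq\mathbb C^{\Omega\times\{1,\dots,D\}}.$$

Regard all these vectors as the channels of one network. For every $\mathbf q\in[0,B]^K$ there are numbers $\sigma_v\ge0$ such that, with

$$
\zeta_v=\frac1s\sum_{x\in A_v}\frac{\sigma_v}{1+\sum_{v':\,x\in A_{v'}}\sigma_{v'}}, \tag{8}
$$

every $v$ satisfies

$$
\Big|\frac1L\sum_{k\in\mathcal K_v}\ell_k(\mathbf q)-\zeta_v\Big|\le\xi,\qquad
\Big|\frac1L\sum_{k\in\mathcal K_v}q_k\big(1-\ell_k(\mathbf q)\big)-\sigma_v(1-\zeta_v)\Big|\le\xi. \tag{9}
$$

The proof is in Appendix C. Randomness is used there only to show that a fixed finite list of matrices exists, so the reduction is deterministic.

### B. The Reduction

A label cover instance consists of a biregular bipartite graph with sides $\mathcal U,\mathcal W$, alphabets $\Sigma_{\mathcal U},\Sigma_{\mathcal W}$, and a map $\pi_{uw}:\Sigma_{\mathcal U}\to\Sigma_{\mathcal W}$ for each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$.

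We use the following consequence of the PCP theorem and parallel repetition [13], [19]. For every $\delta_0>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta_0$ can be satisfied. This holds with degrees and alphabet sizes that depend only on $\delta_0$.

Let $\Gamma(\cdot)$ denote neighborhoods. Define

$$
\Omega=\{(w,\omega):\ w\in\mathcal W,\ \omega:\Sigma_{\mathcal W}\to\Gamma(w)\},
$$

and, for $v=(u,a)\in\mathcal U\times\Sigma_{\mathcal U}$,

$$
A_v=\{(w,\omega):\ w\in\Gamma(u),\ \omega(\pi_{uw}(a))=u\}. \tag{10}
$$

All these sets have the same constant size $s=|\Omega|/|\mathcal U|$, and each element lies in a bounded number of them. We apply Lemma 3 to this family. The resulting network has $N=|\Omega|D=|\mathcal U|L$ antennas.

Suppose that labels $a_u$ and $r_w$ satisfy every edge. The element $(w,\omega)$ then belongs to $A_{(u,a_u)}$ exactly when $u=\omega(r_w)$. These sets partition $\Omega$, so their bases together form an orthonormal basis of $\mathbb C^N$. This gives the Yes case. The choice of parameters and the proof of the No case are in Appendix D.

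## V. Conclusions

Under a total power budget, optimizing the beams changes the approximability of admission control from that of independent set to a constant, provided the targets are bounded below or all equal. Over all instances with targets of at least 0 dB, the best polynomial-time fraction is one half, up to rounding, unless P = NP.

We have not determined the best fraction for each individual common target. At the 2 dB target used in the simulations of [1], our bounds place it between $0.5$ and about $0.62$. We also leave open the case of unequal targets with no lower bound.

## Appendix A: Proof of Theorem 1

**The initial ratio.** Let $\mathbf y$ be the vector kept in Step 2. Let $\lambda_1,\dots,\lambda_K\ge0$ be the eigenvalues of $\operatorname{diag}(\mathbf y)\mathbf G$. Their elementary symmetric polynomials are

$$e_j=\sum_{|\mathcal S|=j}\mathbf y^{\mathcal S}\det\mathbf G_{\mathcal S}.$$

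Let $X$ be a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$. Then $\Pr[X=j]$ is proportional to $e_j$. The nonzero $\lambda_i$ are the nonzero eigenvalues of $\mathbf M(\mathbf y)$, so $\mathbb EX=d(\mathbf y)>m-\delta$. In particular, at least $m$ of the $\lambda_i$ are positive, and $e_m>0$.

Darroch's theorem on the mode [20], together with unimodality, states that a sum $X$ of $K$ independent Bernoulli variables with $\mathbb EX>m-1/(K+1)$ satisfies $\Pr[X=m]\ge\Pr[X=m-1]$. Therefore $e_m\ge e_{m-1}$.

Grouping the terms of (6) by $\mathcal T=\mathcal S\setminus\{k\}$ gives

$$
\Psi(\emptyset,\mathcal K)=\sum_{|\mathcal T|=m-1}\mathbf y^{\mathcal T}\det\mathbf G_{\mathcal T}\sum_{k\notin\mathcal T}c_ky_k
\le e_{m-1}\,\mathbf c^T\mathbf y\le\Phi(\emptyset,\mathcal K)\,\mathbf c^T\mathbf y.
$$

**Deflation.** At each decision in Step 3, both $\Phi$ and $\Psi$ are sums of their nonnegative values at the two alternatives. Some alternative therefore has $\Phi>0$ and a ratio $\Psi/\Phi$ no larger than the current one. At the end, $\mathcal I=\mathcal J$ and $\Phi>0$. Hence $|\mathcal I|=m$, $\det\mathbf G_{\mathcal I}>0$, and

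$$Z(\mathcal I)=\Psi/\Phi\le\mathbf c^T\mathbf y.$$

**Comparison with $Q(m)$.** The output always has power at most $P_0$, so we may assume $Q(m)<P_0$. Since $d(\mathbf y)\le\sum_ky_k\|\mathbf h_k\|^2$, we have $Q(m)\ge\min_kc_k/\|\mathbf h_k\|^2$. Some budget therefore equals $\theta Q(m)$ with $1-\delta/(3K)\le\theta\le1$.

If $\mathbf y^*$ solves (4), concavity and $d(\mathbf 0)=0$ give $d(\theta\mathbf y^*)\ge\theta m\ge m-\delta/3$. The solution computed for this budget has value at least $m-2\delta/3$ and passes the test in Step 2. Hence $Z(\mathcal S_m)\le Q(m)$.

Lemma 2 now gives (7). Under its hypotheses $Q(m)$ is finite, and so $m\le\operatorname{rank}\mathbf H$, because $d(\mathbf y)\le\operatorname{rank}\mathbf H$ for all $\mathbf y$.

**Running time.** There are polynomially many budgets, each of polynomial bit length. Step 2 maximizes a concave function over a simplex. Its values and gradients are computable exactly, and its partial derivatives are bounded by $\max_k\|\mathbf h_k\|^2$. The ellipsoid method [21] therefore applies.

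For Step 3, let $\mathbf E$ be the diagonal matrix on $\mathcal J$ with zeros on $\mathcal I$ and ones elsewhere. Put $\mathbf Y=\operatorname{diag}(\mathbf y)$ and $\mathbf C=\operatorname{diag}(\mathbf c)$. Then

$$
\det\big(\mathbf E+z\,\mathbf Y_{\mathcal J}(\mathbf G_{\mathcal J}+x\,\mathbf C_{\mathcal J})\big)
=\sum_{\mathcal I\subseteq\mathcal S\subseteq\mathcal J}z^{|\mathcal S|}\mathbf y^{\mathcal S}\det(\mathbf G_{\mathcal S}+x\,\mathbf C_{\mathcal S}).
$$

The coefficients of $z^m$ and $z^mx$ are $\Phi$ and $\Psi$. Both are found exactly by interpolation. ∎

## Appendix B: Proof of Proposition 1

Put $n=\mathrm{OPT}(P)$ and $\tau=\gamma/(1+\gamma)$. If $\gamma\ge1/4$, use Corollary 1 with $t=1/4$. We may thus assume $\tau<1/5$.

Among the vectors satisfying (3) for an optimal set, take one that minimizes $\boldsymbol\eta^T\mathbf q$. All its SINR constraints are tight, since otherwise one coordinate could be lowered. Consequently the program

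$$
\max\ d(\mathbf y)\quad\text{s.t.}\quad \mathbf y\ge\mathbf 0,\quad\boldsymbol\eta^T\mathbf y\le P,\quad\ell_k(\mathbf y)\le\tau\ \ (k\in\mathcal K)
$$

has value at least $\tau n$.

The last constraints are the linear matrix inequalities $y_k\mathbf h_k\mathbf h_k^H\preceq\tau(\mathbf I+\mathbf M(\mathbf y))$. The feasible set is bounded and contains a box $[0,\epsilon]^K$ with $\epsilon>0$ of polynomial bit length. The ellipsoid method thus finds a feasible $\mathbf y$ with $d(\mathbf y)\ge\tau(n-1)$.

Define

$$
\mathbf u_k=\mathbf R(\mathbf y)\mathbf h_k,\quad a_k=\mathbf h_k^H\mathbf u_k,\quad \hat q_k=\frac{2\gamma}{a_k},\quad
\nu_k=\frac{\|\mathbf u_k\|^2}{a_k},\quad b_{kj}=\frac{\hat q_j|\mathbf h_j^H\mathbf u_k|^2}{a_k}.
$$

If a set $\mathcal T$ transmits with powers $\hat q_j$, then link $k\in\mathcal T$ satisfies (2) whenever $\nu_k+\sum_{j\in\mathcal T\setminus\{k\}}b_{kj}\le2$. The number of such links is at least the value, at the indicator vector of $\mathcal T$, of

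$$
F(\mathbf x)=\sum_kx_k\Big(1-\frac12\Big(\nu_k+\sum_{j\ne k}b_{kj}x_j\Big)\Big).
$$

Start from $x_k=y_k/\hat q_k=\ell_k(\mathbf y)/(2\gamma)\in[0,1]$. Then $\sum_k\eta_k\hat q_kx_k\le P$, and

$$\nu_k+\sum_jb_{kj}x_j=\frac{\mathbf u_k^H(\mathbf I+\mathbf M(\mathbf y))\mathbf u_k}{a_k}=1.$$

It follows that $F(\mathbf x)\ge\frac12\sum_kx_k\ge(1-\tau)(n-1)/4$.

We now use pipage rounding [22]. The function $F$ is convex along any direction that raises one coordinate and lowers another. While two coordinates are fractional, move them along the line that preserves $\sum_k\eta_k\hat q_kx_k$, to an endpoint at which $F$ has not decreased. Each move makes a coordinate integral. Set the last fractional coordinate, if any, to zero. This lowers $F$ by at most one.

Keep the links that satisfy (2) and apply Lemma 1. For $n\ge1$, their number is at least $(n-1)/5-1\ge n/5-2$. ∎

## Appendix C: Proof of Lemma 3

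Order each $A_v$, so that a basis for its subspace is specified by an $L\times L$ unitary matrix $\mathbf U_v$. Let $\mathbf E_v$ be the projection onto that subspace, and put

$$
\mathbf M_v=\sum_{k\in\mathcal K_v}q_k\mathbf h_k\mathbf h_k^H,\qquad\mathbf M=\sum_v\mathbf M_v,\qquad\mathbf R=(\mathbf I+\mathbf M)^{-1}.
$$

Then $\mathbf 0\preceq\mathbf M_v\preceq B\mathbf E_v$ and $\mathbf M\preceq fB\,\mathbf I$. Consider the three statistics

$$
g_v=\tfrac1L\operatorname{tr}(\mathbf E_v\mathbf R),\qquad z_v=\tfrac1L\operatorname{tr}(\mathbf M_v\mathbf R),\qquad\kappa_v=\tfrac1L\operatorname{tr}(\mathbf M_v-\mathbf M_v\mathbf R\mathbf M_v).
$$

By orthonormality, $z_v$ and $\kappa_v$ are the two averages in (9). All three statistics lie in $[0,B]$. Moreover, $g_v\ge1/(1+fB)$ and $z_v\le Bg_v$.

For fixed $\mathbf q$, a bar denotes expectation over independent Haar-distributed matrices $\mathbf U_v$. Fix a small $\lambda>0$.

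**Step 1: Locality and uniform concentration.** Choose a polynomial $\varphi$, of degree $J$, that is within $\lambda/B^2$ of $1/(1+x)$ on $[0,fB]$. Replacing $\mathbf R$ by $\varphi(\mathbf M)$ changes each statistic by at most $\lambda$. Let $F$ be one of the resulting truncated statistics at $v$.

The function $F$ is a linear combination of terms

$$L^{-1}\operatorname{tr}(\mathbf E_v\mathbf M_v^j\mathbf M_{v_1}\cdots\mathbf M_{v_r}),\qquad j\le2,\quad r\le J.$$

Such a term vanishes unless consecutive members of $A_v,A_{v_1},\dots,A_{v_r}$ intersect. The intersection graph of the family has degree at most $sf$. Thus $F$ has boundedly many terms, and it depends only on the sets within distance $J$ of $v$.

In this step, constants depend on $s,f,B,\lambda$, but not on $D$ or the instance. Changing one unitary matrix by $\Delta\mathbf U$ changes its matrix $\mathbf M_{v'}$ by at most $2B\sqrt L\,\|\Delta\mathbf U\|_F$ in trace norm. Hence $F$ is $O(L^{-1/2})$-Lipschitz in the unitary matrices. It is also $O(1)$-Lipschitz in $\mathbf q$ for the maximum norm, and it depends on $O(L)$ coordinates of $\mathbf q$.

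We use the following concentration inequality [23]. If a real function of independent Haar $L\times L$ unitary matrices is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then it deviates from its mean by more than $\lambda$ with probability at most $2\exp(-c_0L\lambda^2/\Lambda^2)$. Here $c_0>0$ is absolute.

For $F$, this probability is $e^{-\Omega(L^2)}$. A net of sufficiently small constant mesh for the relevant coordinates of $\mathbf q$ has $e^{O(L)}$ points. A union bound gives

$$
\Pr\Big[\sup_{\mathbf q}|F-\bar F|>3\lambda\Big]\to0\quad\text{as }D\to\infty, \tag{11}
$$

uniformly over instances. For large $D$, each untruncated statistic therefore has mean absolute deviation at most $6\lambda$.

**Step 2: Fixed bases.** Greedily color the sets so that distinct sets within distance $2J$ receive different colors. The number $\chi$ of colors depends only on $s,f,J$. Use one unitary matrix for each color.

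Within a ball of radius $J$, all colors are distinct. Thus, if the $\chi$ matrices are independent and Haar, every truncated statistic has the same law as in Step 1.

As a function of these matrices and the local powers, a truncated statistic is determined by a finite pattern. The pattern records the colors in the ball, the color of its center, and which positions of the ordered sets hold the same element. The number of patterns does not depend on $D$ or the instance.

By (11), for a sufficiently large constant $D$, one choice of the $\chi$ matrices satisfies $\sup_{\mathbf q}|F-\bar F|\le3\lambda$ for all patterns and all three statistics. Unitary matrices with entries in $\mathbb Q+\mathrm i\mathbb Q$ are dense, by the Cayley transform. We may therefore take the matrices rational, with $4\lambda$ in place of $3\lambda$.

Build this finite list into the procedure. For the bases it outputs, every $\mathbf q\in[0,B]^K$ and every $v$ satisfy

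$$
|z_v-\bar z_v|\le6\lambda,\qquad|\kappa_v-\bar\kappa_v|\le6\lambda. \tag{12}
$$

**Step 3: The Haar means.** Fix $\mathbf q$ and return to independent Haar matrices. From now on, constants in $O(\lambda)$ depend only on $f$ and $B$. Define

$$\sigma_v=\bar z_v/\bar g_v\in[0,B].$$

Let $\mathbf X=\mathbf E_v\mathbf X\mathbf E_v$ be Hermitian. Conjugating $\mathbf M_v$ by $e^{\mathrm i\theta\mathbf X}$ does not change the joint law. Differentiating $\mathbb E\mathbf R$ and $\mathbb E[\mathbf M_v\mathbf R]$ at $\theta=0$ gives

$$
\mathbb E\big[\mathbf Y(\mathbf X\mathbf M_v-\mathbf M_v\mathbf X)\mathbf R\big]=\mathbf 0
\quad\text{for }\mathbf Y=\mathbf R\text{ and for }\mathbf Y=\mathbf I-\mathbf M_v\mathbf R.
$$

By complex linearity, this holds for every $\mathbf X=\mathbf E_v\mathbf X\mathbf E_v$. Take for $\mathbf X$ the matrix unit at $(j,i)$, where $i$ and $j$ are antennas of the set $v$. Reading the $(j,i)$ entry and summing over $j$, we obtain

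$$
\mathbb E\big[\operatorname{tr}(\mathbf E_v\mathbf Y)\,(\mathbf M_v\mathbf R)_{ii}\big]=\mathbb E\big[\operatorname{tr}(\mathbf Y\mathbf M_v)\,R_{ii}\big]. \tag{13}
$$

For $\mathbf Y=\mathbf R$, this says $\mathbb E[g_v(\mathbf M_v\mathbf R)_{ii}]=\mathbb E[z_vR_{ii}]$. Step 1 and the lower bound on $g_v$ give

$$
\mathbb E(\mathbf M_v\mathbf R)_{ii}=\sigma_v\,\mathbb ER_{ii}+O(\lambda).
$$

Suppose that antenna $i$ belongs to the element $x\in\Omega$. The identity $(\mathbf I+\mathbf M)\mathbf R=\mathbf I$ gives $R_{ii}+\sum_{v:\,x\in A_v}(\mathbf M_v\mathbf R)_{ii}=1$, and the sum has at most $f$ terms. Therefore

$$
\mathbb ER_{ii}=\Big(1+\sum_{v:\,x\in A_v}\sigma_v\Big)^{-1}+O(\lambda).
$$

Averaging over the antennas of $v$ and multiplying by $\sigma_v$ yields $\bar z_v=\zeta_v+O(\lambda)$.

For $\mathbf Y=\mathbf I-\mathbf M_v\mathbf R$, summing (13) over $i$ gives $\mathbb E[(1-z_v)z_v]=\mathbb E[\kappa_vg_v]$. Using Step 1 and dividing by $\bar g_v$, we get

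$$
\bar\kappa_v=\sigma_v(1-\bar z_v)+O(\lambda)=\sigma_v(1-\zeta_v)+O(\lambda).
$$

Together with (12), these estimates prove (9) when $\lambda$ is small enough in terms of $f,B,\xi$. ∎

## Appendix D: Proof of Theorem 2

It remains to prove the No case. Choose

$$
0<\epsilon\le\min\Big\{1,\frac{\tau\epsilon_0}{5}\Big\},\qquad
0<\delta_0<\frac{\epsilon^4}{4(t+2)},\qquad
B=\max\Big\{1,\frac{t\gamma}{\epsilon}\Big\},\qquad
\xi=\frac{\epsilon}{|\Sigma_{\mathcal U}|}.
$$

Suppose that no labeling satisfies more than a fraction $\delta_0$ of the edges, and that $\theta N$ links are supported with power $t\gamma N$.

**Step 1: Passing to scalars.** Take $\mathbf q$ from (3), and set to zero every coordinate larger than $B$. This discards at most $\epsilon N$ links. The remaining ones still have $\ell_k\ge\tau$. Since $(1-\tau)\gamma=\tau$,

$$
\sum_k\ell_k(\mathbf q)\ge\tau(\theta-\epsilon)N,\qquad\sum_kq_k(1-\ell_k(\mathbf q))\le t\tau N.
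$$

Let $\sigma_v,\zeta_v$ be given by Lemma 3. As $N=|\mathcal U|L$, it follows that

$$
\alpha:=\frac1{|\mathcal U|}\sum_v\zeta_v\ge\tau\theta-2\epsilon,\qquad
\beta:=\frac1{|\mathcal U|}\sum_v\sigma_v(1-\zeta_v)\le t\tau+\epsilon. \tag{14}
$$

Fix $w\in\mathcal W$ and choose $\omega:\Sigma_{\mathcal W}\to\Gamma(w)$ uniformly at random. Define

$$
X_r=\sum_{a:\ \pi_{\omega(r)w}(a)=r}\sigma_{(\omega(r),a)},\qquad X=\sum_{r\in\Sigma_{\mathcal W}}X_r.
$$

The $X_r$ are independent, because $X_r$ depends only on $\omega(r)$. By (10), $X$ is the sum of $\sigma_v$ over the sets containing $(w,\omega)$.

For $v=(u,a)$ with $u\in\Gamma(w)$, let

$$\zeta_{v,w}=\mathbb E\Big[\frac{\sigma_v}{1+X}\ \Big|\ \omega(\pi_{uw}(a))=u\Big]\in[0,1].$$

Summing over all such $v$, put

$$
\alpha_w=\frac1{|\Gamma(w)|}\sum_v\zeta_{v,w}=\mathbb E\frac X{1+X},\qquad
\beta_w=\frac1{|\Gamma(w)|}\sum_v\sigma_v(1-\zeta_{v,w}).
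$$

By (8), $\zeta_v$ is the average of $\zeta_{v,w}$ over $w\in\Gamma(u)$. By biregularity, $\alpha$ and $\beta$ are the averages of $\alpha_w$ and $\beta_w$ over $\mathcal W$. In particular, $\alpha\le1$.

Call $w$ *exceptional* if some label $r$ has $\mathbb E\min\{1,X_r\}>\epsilon$.

**Step 2: Less than a fraction $\epsilon$ of $\mathcal W$ is exceptional.** Suppose otherwise. Put $\mu_v=\min\{1,\sigma_v\}$ and $m_u=\sum_a\mu_{(u,a)}$. Since $0\le\zeta_v\le1$, we have $\mu_v\le\zeta_v+\sigma_v(1-\zeta_v)$. The average of $m_u$ is thus at most $\alpha+\beta\le t+2$.

Give each exceptional $w$ a label $r_w$ witnessing the definition. Give $u$ the label $a$ with probability $\mu_{(u,a)}/m_u$ if $m_u>0$. Label all other vertices arbitrarily. For an edge $uw$ with $w$ exceptional, let

$$
\phi_{uw}=\min\Big\{1,\sum_{a:\ \pi_{uw}(a)=r_w}\sigma_{(u,a)}\Big\},
$$

and let $\phi_{uw}=0$ for the other edges. The average of $\phi_{uw}$ over all edges is at least $\epsilon^2$. An edge with $\phi_{uw}>0$ is satisfied with probability at least $\phi_{uw}/m_u$.

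By Markov's inequality, at most a fraction $\epsilon^2/2$ of the edges have $m_u>2(t+2)/\epsilon^2$. The expected fraction of satisfied edges is therefore at least $\epsilon^4/(4(t+2))>\delta_0$, a contradiction.

**Step 3: A bound at the remaining vertices.** Let $w$ be non-exceptional. Fix $v=(u,a)$ with $u\in\Gamma(w)$. Put $r=\pi_{uw}(a)$ and $Y=1/(1+X-X_r)$.

The variable $Y$ is independent of $\omega(r)$, and $X_r\ge\sigma_v$ on the event $\omega(r)=u$. By Jensen's inequality,

$$
\zeta_{v,w}\le\mathbb E\frac{\sigma_vY}{1+\sigma_vY}\le\frac{\sigma_v\mathbb EY}{1+\sigma_v\mathbb EY}.
$$

Rearranging gives $\zeta_{v,w}\le\sigma_v(1-\zeta_{v,w})\,\mathbb EY$. Moreover,

$$
\mathbb EY\le\mathbb E\frac1{1+X}+\mathbb E\min\{1,X_r\}\le1-\alpha_w+\epsilon.
$$

Summing over $v$, we obtain

$$
\beta_w\ge\frac{\alpha_w}{1+\epsilon-\alpha_w}. \tag{15}
$$

**Step 4: Averaging.** Replace $\alpha_w$ by zero at the exceptional vertices, so that (15) holds at every vertex. Let $\alpha'$ be the new average. By Step 2, $\alpha'\ge\alpha-\epsilon$.

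The right side of (15) is convex in $\alpha_w$, so $\beta\ge\alpha'/(1+\epsilon-\alpha')$. Together with (14), this gives

$$
\alpha'\le(1+\epsilon)\frac{\beta}{1+\beta}\le\frac{t\tau}{1+t\tau}+2\epsilon.
$$

Finally, (14) gives $\tau\theta\le\alpha'+3\epsilon$. Hence

$$
\theta\le\frac{t}{1+\tau t}+\frac{5\epsilon}{\tau}\le\frac{t}{1+\tau t}+\epsilon_0.\qquad∎
$$

## References

[1] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Joint power and admission control via linear programming deflation," *IEEE Trans. Signal Process.*, vol. 61, no. 6, 2013.

[2] I. Mitliagkas, N. D. Sidiropoulos, and A. Swami, "Joint power and admission control for ad-hoc and cognitive underlay networks: Convex approximation and distributed implementation," *IEEE Trans. Wireless Commun.*, vol. 10, no. 12, 2011.

[3] E. Matskani, N. D. Sidiropoulos, Z.-Q. Luo, and L. Tassiulas, "Convex approximation techniques for joint multiuser downlink beamforming and admission control," *IEEE Trans. Wireless Commun.*, vol. 7, no. 7, 2008.

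[4] Y.-F. Liu, Y.-H. Dai, and S. Ma, "Joint power and admission control: Non-convex $L_q$ approximation and an effective polynomial time deflation approach," arXiv:1311.3045.

[5] H.-T. Wai and W.-K. Ma, "A decentralized method for joint admission control and beamforming in coordinated multicell downlink," arXiv:1211.4665.

[6] T. Yoo and A. Goldsmith, "On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 3, 2006.

[7] M. Hong, Z. Xu, M. Razaviyayn, and Z.-Q. Luo, "Joint user grouping and linear virtual beamforming: Complexity, algorithms and approximation bounds," arXiv:1209.4683.

[8] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," *Proc. SODA*, 2011.

[9] M. Schubert and H. Boche, "Solution of the multiuser downlink beamforming problem with individual SINR constraints," *IEEE Trans. Veh. Technol.*, vol. 53, no. 1, 2004.

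[10] S. Shi, M. Schubert, and H. Boche, "Downlink MMSE transceiver optimization for multiuser MIMO systems: Duality and sum-MSE minimization," *IEEE Trans. Signal Process.*, vol. 55, no. 11, 2007.

[11] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Proc. SODA*, 2019.

[12] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," *Proc. FOCS*, 2010.

[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[14] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," *Proc. STACS*, 2021.

[15] L. Pastur and V. Vasilchuk, "On the law of addition of random matrices," *Commun. Math. Phys.*, vol. 214, 2000.

[16] R. Couillet, J. Hoydis, and M. Debbah, "Random beamforming over quasi-static and fading channels: A deterministic equivalent approach," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

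[17] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[18] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[20] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[23] E. S. Meckes and M. W. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.
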